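\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=23mm,paper=a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mx}[1]{\|#1\|_{\infty}}
\newcommand{\rownorm}[1]{\|#1\|_{\mathrm{row}}}

\title{Matrix Multiplication Lower Bounds for the\\
Alignment Research Center Approximate Squaring Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We show, under a lattice assumption from cryptography, that finding \emph{any} positive semidefinite matrix that agrees exactly with $O(n)$ entries of $AA^T$ is as hard as computing all of $AA^T$. The same holds if the agreement need only be very close. This limits how far the precision dependence of Angell's algorithms~\cite{angell} can be improved. Those algorithms address two questions posed by the Alignment Research Center\footnote{\url{https://www.alignment.org/blog/prize-for-matrix-completion-problems/}. The post asks for either an algorithm or a lower bound under a hardness assumption from the literature.} in its work on heuristic estimators~\cite{cnx}.

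\paragraph{Question 1 (existence of completions):} A symmetric $n\times n$ matrix has $m$ revealed entries, among them the diagonal. Is $\tilde O(nm)$ time enough to decide whether it has a positive semidefinite completion?

\paragraph{Question 2 (approximate squaring):} A matrix $A\in\RR^{n\times n}$ is known, and $m=\Omega(n)$ entries of $AA^T$ are revealed. Is $\tilde O(nm)$ time enough to produce a positive semidefinite matrix with those entries?

\bigskip
Angell treats both questions with a polynomial dependence on $1/\eps$, where $\eps$ is the permitted error. For Question~2 it is not obvious that any dependence on $\eps$ is needed, since for an integer matrix $A$ the exact answer $AA^T$ has short entries. Let $\mu\in[2,9/4]$ be the exponent of the time needed to multiply matrices of small integers. We prove that Question~2 requires time
\begin{equation}\label{eq:headline}
\min\{\,n^{2}\log(1/\eps),\ n^{\mu}\,\}^{1-o(1)}
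\end{equation}
for $\eps=2^{-n^\gamma}$ with any $\gamma>0$, and for $\eps=0$ (Theorem~\ref{thm:main}). This holds even when $m\le 2n$ and $A$ has $O(\log n)$-bit entries. It assumes that the ring short integer solution problem (Ring-SIS) is hard for subexponential norm bounds.

Computing $AA^T$ matches~\eqref{eq:headline} whenever $\eps\le 2^{-n^{1/4}}$, so in that range the exponent of Question~2 is exactly $\mu$. Unless $\mu=2$, the exact form of Question~2 therefore has a negative answer, and no algorithm runs in time $\tilde O(nm)\log^{a}(1/\eps)$ with $a<1$. The negative answer also follows from a mild form of the ordinary SIS assumption.

The bound counts word operations and applies to algorithms that write out their matrix entry by entry. It does not exclude time $\tilde O(nm)\,\mathrm{polylog}(1/\eps)$, which the Alignment Research Center would accept, and it says nothing when $\eps=1/\mathrm{poly}(n)$. Our second result shows why the proof has to work with bits. In unit-cost real arithmetic, oracles for Questions~1 and~2 at cost $nm$ per call cannot lower the exponent of matrix multiplication (Theorem~\ref{thm:barrier}). This is unconditional. The original post suggests a reduction from dense matrix multiplication as a way to settle Question~1, and Theorem~\ref{thm:barrier} rules out an algebraic black-box reduction of that kind.

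We know of no earlier lower bound for Question~2 beyond the $n^2$ entries of the output. Hardness results for rank-constrained completion~\cite{elv,hmrw,ch} do not apply, because here the rank is free and a solution is supplied in factored form. The obstacle is that $O(n)$ entries cannot determine a dense product. For instance, a unique completion has rank at most $\sqrt{2m}$~\cite{pataki}. We make the product unique \emph{computationally}. The revealed entries encode a collision-resistant linear hash of the product, and an error-correcting code forces every short solution to be close to one with a small common denominator. A fast algorithm then either returns the product or exposes a collision.

\section{Problem formulation}\label{sec:form}

Logarithms are base two. For a vector or matrix, $\mx{\cdot}$ is the largest absolute value of an entry, and $\rownorm{\cdot}$ is the largest $\ell_1$ norm of a row. A \emph{pattern} $E$ is a set of $m$ unordered pairs of indices that contains the $n$ diagonal pairs. An \emph{instance} consists of $A$, $E$, and the entries of $M=AA^T$ on $E$. It is \emph{$c$-bounded} if $A\in\ZZ^{n\times n}$ and $\mx{A}\le n^c$. A symmetric matrix $X$ is an \emph{$\eps$-solution} if
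\begin{equation*}
X\succeq-\eps I\qquad\text{and}\qquad |X_{ij}-M_{ij}|\le\eps\quad\text{for all }\{i,j\}\in E.
\end{equation*}
Every $\eps$-approximate solution in the sense of~\cite{angell} satisfies these conditions.

Algorithms run on a randomized RAM with $O(\log n)$-bit words and succeed with probability at least $2/3$ on each input. They print every entry of $X$ as a numerator and a denominator in binary. For $\gamma>0$, let $\tau_\gamma$ be the infimum of all $\tau$ with the following property: for every $c$, some $O(n^\tau)$-time algorithm finds $2^{-n^\gamma}$-solutions of all $c$-bounded instances with $m\le2n$. Define $\tau_\infty$ in the same way with $\eps=0$.

Let $\mu$ be the infimum of all $\tau$ such that the integer product of two $r\times r$ zero-one matrices can be computed in time $O(r^\tau)$. If $\omega$ is the algebraic exponent of matrix multiplication in characteristic zero, then $\mu\le\omega$. It is now known that $\omega\le9/4$~\cite{openai,pass}. Splitting $A$ into signs and binary digits computes $AA^T$ in time $n^{\mu+o(1)}$, so
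\begin{equation}\label{eq:trivial}
2\le\tau_\gamma\le\tau_\infty\le\mu\le9/4 .
\end{equation}

Our instances are built from \emph{linear circuits}. The nodes of such a circuit are $r$ inputs followed by gates $g=\alpha g'+\beta g''$, where $\alpha,\beta\in\ZZ$ and $g',g''$ are earlier nodes. Each node computes an integer linear form in the inputs. The circuit computes a matrix if the rows of that matrix are the forms at a list of distinct gates. Define
\[
\wt(g)=1\ \text{ for an input},\qquad \wt(g)=1+|\alpha|\,\wt(g')+|\beta|\,\wt(g'')\ \text{ for a gate}.
\]
The \emph{weight} of the circuit is $\max_g\wt(g)$. It bounds the $\ell_1$ norm of every form, and it bounds $1+|\alpha|+|\beta|$ at every gate. A gate with $\alpha=\beta=0$ supplies the constant zero. We use Yates's algorithm~\cite{yates} in the following form.

\begin{fact}\label{fact:yates}
Fix $F\in\ZZ^{a\times b}$ with $a\ge b$. Then $F^{\otimes k}$ has a linear circuit with $O(ka^k)$ gates and weight $2^{O(k)}$, constructible in time nearly linear in its size.
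\end{fact}

\noindent To see this, apply $F$ along one tensor axis at a time. Each of the $k$ stages uses at most $ba^k$ gates and multiplies the weight by at most a constant.

\section{Collision-resistant linear hashing}\label{sec:hash}

Testing a product through linear images of it goes back to Freivalds~\cite{freivalds}, whose test must be chosen independently of the claimed answer. Our test is part of the instance, so the algorithm sees it. Bennett et al.~\cite{bggw} use fixed parity checks to detect sparse errors, and they observe that fewer than $n^2$ fixed linear equations cannot detect all errors. We instead use Ajtai's hash function~\cite{ajtai}, for which undetected errors exist but are hard to find. It plays a similar role in white-box streaming algorithms~\cite{whitebox}.

Let $\lambda$ range over powers of two. In both problems below, one is given independent uniform $a_1,\dots,a_w$ and must find $z_1,\dots,z_w$, not all zero, with $\sum_ia_iz_i=0$.
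\begin{itemize}
\item In SIS~\cite{ajtai}, $a_i\in\ZZ_q^\lambda$ and $z_i\in\ZZ$.
\item In Ring-SIS~\cite{lm,pr}, $a_i\in\ZZ_q[t]/(t^\lambda+1)$, and $z_i\in\ZZ[t]$ has degree less than $\lambda$.
\end{itemize}
An \emph{adversary} is a nonuniform randomized polynomial-time algorithm. We call either problem \emph{$\delta$-hard} if there are moduli $q(\lambda)\le2^{\lambda/2}$ such that, for every polynomially bounded $w(\lambda)$, every adversary has probability $o(1)$ of finding a solution whose coefficients are at most $2^{\lambda^\delta}$ in absolute value. Our two assumptions are
\begin{gather}
\text{SIS is $\delta$-hard for some }\delta>0,\tag{SIS}\label{as:sis}\\
\text{Ring-SIS is $\delta$-hard for every }\delta<1.\tag{R-SIS}\label{as:rsis}
\end{gather}
For comparison, polynomial-time block reduction in dimension $\lambda$ achieves approximation factors of the form $2^{\lambda^{1-o(1)}}$~\cite{schnorr}.

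\paragraph{Hash requirements.} Let $0<\rho<1$ and $\theta>0$. A \emph{$(\rho,\theta)$-hash} is a randomized algorithm that, given $n$, constructs in time $O(n^2)$ a linear circuit for a matrix $H\in\ZZ^{h\times r}$, where $r=\lfloor n^\rho\rfloor$, with three properties.
\begin{enumerate}
\item \textit{\textbf{Small circuit.}} The circuit has $o(n)$ gates and weight $n^{O(1)}$.
\item \textit{\textbf{Compression.}} $h=o(\sqrt n)$.
\item \textit{\textbf{Collision resistance.}} A \emph{collision} is a vector $z\in\ZZ^r$ with $Hz=0$ and $0<\mx{z}\le2^{n^\theta}$. Every adversary that is given the circuit finds a collision with probability less than $1/10$ for all large $n$.
\end{enumerate}
Here and below, the exponents used by a construction are taken to be rational.

\subsection{Constructions}

Each gate will become a row of $A$, so a tight bound needs a circuit of nearly linear size. The hash must also resist collisions with very long entries, although its own coefficients have $O(\log n)$ bits. We meet both demands by replacing the base $2$ in the binary expansion of the key by an indeterminate.

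\begin{lemma}\label{lem:hash}
Let $0<\rho<1$.
\begin{enumerate}
\item[(a)] Under \eqref{as:sis}, there is a $(\rho,\theta)$-hash for some $\theta>0$.
\item[(b)] Under \eqref{as:rsis}, there is a $(\rho,\theta)$-hash for every $0<\theta<1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lift a uniform residue modulo $q$ to a uniformly chosen representative in $[0,2^\lambda)$. The result is within statistical distance $q/2^\lambda\le2^{-\lambda/2}$ of a uniform $\lambda$-bit integer. Thus, to contradict $\delta$-hardness, it suffices to find short solutions over the integers when the $a_i$ have uniform $\lambda$-bit coefficients. In both constructions, $\lambda$ is the largest power of two not exceeding $n^\sigma$ for a constant $\sigma>0$, and $w\le n$. An adversary that succeeds for infinitely many $n$ then gives one that succeeds for infinitely many $\lambda$, with $n$ as advice.

(a) Choose $0<\sigma<1/4$ with $\rho+2\sigma<1$, and let $H$ be a uniform zero-one matrix with $h=\lambda^2$ rows. The direct circuit has at most $\lambda^2r=o(n)$ gates and weight $O(r)$. Read column $i$ of $H$ as a vector $a_i$ of $\lambda$ integers with $\lambda$ bits each. Then $Hz=0$ implies $\sum_ia_iz_i=0$. For $0<\theta<\sigma\delta$ and large $n$ we have $n^\theta\le\lambda^\delta$, so collision resistance follows from \eqref{as:sis}.

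(b) Choose $\sigma\in(\theta,1/4)$, and then $\eta>0$ so small that
\[
\sigma(2+\eta)<1/2,\qquad \sigma(1-\eta)>\theta,\qquad \rho+2\sigma\eta<1 .
\]
Let $d=\lceil\lambda^{1-\eta}\rceil$ and $w=\lceil r/(\lambda d)\rceil$. Pad $z\in\ZZ^r$ with zeros and read it as $w$ polynomials $z_i(t,y)$ of degree less than $\lambda$ in $t$ and less than $d$ in $y$. Sample $w$ polynomials $a_i(t,y)$ of degree less than $\lambda$ in each variable, with uniform zero-one coefficients. The hash will determine $\sum_ia_iz_i$, using the evaluation step of Toom's multiplication algorithm~\cite{toom}.

Fix an integer $u\ge2$ with $(2u-1)^2\le u^{2+\eta}$, and let $j=\lceil\log_u\lambda\rceil$. For a polynomial $p(t,y)$ of degree less than $\lambda$ in each variable, form $p^\sharp$ by replacing $t^ey^f$ with $\prod_{\nu=0}^{j-1}t_\nu^{e_\nu}y_\nu^{f_\nu}$, where $e_\nu,f_\nu$ are the base-$u$ digits of $e,f$. The substitution $t_\nu=t^{u^\nu}$, $y_\nu=y^{u^\nu}$ sends $p^\sharp$ back to $p$. Define
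\[
Hz=\Big(\sum_{i=1}^w a_i^\sharp(v)\,z_i^\sharp(v)\Big)_{v\in\{1,\dots,2u-1\}^{2j}} .
\]
Then $h=(2u-1)^{2j}\le(u\lambda)^{2+\eta}=o(\sqrt n)$. Evaluation on this grid is a Kronecker power of a fixed Vandermonde matrix. By Fact~\ref{fact:yates}, the constants $a_i^\sharp(v)$ are bounded by $n^{O(1)}$, and $H$ has a circuit of weight $n^{O(1)}$ with
\[
O(wjh)=O\big((r\lambda^{2\eta}+\lambda^{2+\eta})\log n\big)=o(n)
\]
gates. The circuit and its constants are computed in time $\tilde O(n)$.

Suppose that $z$ is a collision. The polynomial $\sum_ia_i^\sharp z_i^\sharp$ has degree at most $2u-2$ in each variable and vanishes on the grid, so it is zero. Substituting back gives $\sum_ia_iz_i=0$ in $\ZZ[t,y]$. Expand $z_i=\sum_ez_{i,e}(t)(y-2)^e$, and take the least $e$ for which some $z_{i,e}$ is nonzero. Dividing by $(y-2)^e$ and setting $y=2$ gives
\[
\sum_ia_i(t,2)\,z_{i,e}(t)=0 .
\]
The coefficients of the $a_i(t,2)$ are independent uniform $\lambda$-bit integers. For large $n$, each coefficient of $z_{i,e}$ has absolute value at most
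\[
\mx{z}\sum_{f=e}^{d-1}\binom fe2^{f-e}\le 2^{n^\theta}3^d\le2^{\lambda^{1-\eta/2}} .
\]
Collision resistance therefore follows from \eqref{as:rsis} with $\delta=1-\eta/2$.
\end{proof}

\section{Existence of small common denominators}\label{sec:den}

A collision is an integer vector, but an algorithm may print fractions with unrelated denominators, and it may spend many bits on a few entries. Clearing all denominators would then give numbers far too large for Lemma~\ref{lem:hash}. We prevent this with a code that spreads any large denominator over many coordinates. Its building block has good distance modulo every prime. Gluing over the primes in this way is familiar from black-box secret sharing~\cite{cf}.

\begin{lemma}\label{lem:code}
For every $s\ge1$ there is $C\in\ZZ^{10s\times s}$ with the following property. For every prime $p$ and every $x\in\ZZ^s$ that is nonzero modulo $p$, at least $s$ entries of $Cx$ are nonzero modulo $p$.
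\end{lemma}

\begin{proof}
Let the first $2s$ rows evaluate a polynomial of degree less than $s$ at $1,\dots,2s$. These rows suffice for every $p\ge2s$. For $p<2s$, a uniform $8s\times s$ matrix over $\mathbb F_p$ fails to have the property with probability at most
$p^s\binom{8s}{s}p^{-7s}\le(8e/64)^s<1$.
Choose a successful matrix for each such $p$. The Chinese remainder theorem combines them into the last $8s$ rows.
\end{proof}

Fix $s$ and $C$, and write $\ell=10s$. For a rational vector $x$, let $\hgt(x)$ be the \emph{average} of the logarithms of the denominators of its entries in lowest terms. The next lemma turns this average into a bound on a common denominator. Its proof works one axis at a time, as in the analysis of tensor codes~\cite{bs}. It is essential that the constant $400$ does not depend on $s$.

\begin{lemma}\label{lem:round}
There is $\kappa\ge1$, depending only on $C$, with the following property. Let $k\ge0$, $B>0$, $\xi\ge0$, $y\in\RR^{s^k}$ and $x\in\QQ^{\ell^k}$ satisfy
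\[
\mx{C^{\otimes k}y-x}\le\xi,\qquad \hgt(x)\le B,\qquad \kappa^k\xi<2^{-\ell\,400^kB}.
\]
Then there is $\hat y\in\QQ^{s^k}$ with $\mx{\hat y-y}\le\kappa^k\xi$ whose least common denominator is at most $2^{400^kB}$.
\end{lemma}

\begin{proof}
Let $C_S$ denote the rows of $C$ indexed by $S$. Let $\kappa$ be the maximum of
\[
|\det C_S|\,\big(\rownorm{C}\rownorm{C_S^{-1}}+1\big)
\]
over all $S$ for which $C_S$ is square and invertible. We use induction on $k$. For $k=0$, take $\hat y=x$.

For $k\ge1$, view $y$ as an $s\times s^{k-1}$ matrix, and let $v_1,\dots,v_\ell$ be the rows of $Cy$. Split $x$ into the corresponding slices $x_1,\dots,x_\ell$, so that $\mx{C^{\otimes(k-1)}v_j-x_j}\le\xi$. Let $J=\{j:\hgt(x_j)\le20B\}$. At most $\ell/20=s/2$ indices lie outside $J$. By Lemma~\ref{lem:code}, for every prime $p$ and $a\in\ZZ^s$,
\begin{equation}\label{eq:punctured}
a\not\equiv0\pmod p\quad\Longrightarrow\quad C_Ja\text{ has at least $s/2$ entries that are nonzero modulo }p .
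\end{equation}
For $j\in J$, the induction hypothesis applies with $20B$ in place of $B$. It gives a rational vector $\hat v_j$ with least common denominator $Q_j$ such that
\[
\mx{\hat v_j-v_j}\le\kappa^{k-1}\xi,\qquad \log Q_j\le20\cdot400^{k-1}B .
\]

We first show that these vectors are consistent. By~\eqref{eq:punctured}, $C_J$ has no primitive integer kernel vector, so it has rank $s$. Choose $S\subseteq J$ with $C_S$ square and invertible, and put $\hat y=C_S^{-1}(\hat v_j)_{j\in S}$. Then
\[
\mx{\hat y-y}\le\rownorm{C_S^{-1}}\,\kappa^{k-1}\xi\le\kappa^k\xi,
\]
and for every $j\in J$,
\[
\mx{(C\hat y)_j-\hat v_j}\le\big(\rownorm{C}\rownorm{C_S^{-1}}+1\big)\kappa^{k-1}\xi .
\]
Multiplying $(C\hat y)_j-\hat v_j$ by $|\det C_S|\prod_{i\in J}Q_i$ gives an integer vector of norm at most $\kappa^k\xi\,2^{20\ell\,400^{k-1}B}<1$. Hence $(C\hat y)_j=\hat v_j$ for all $j\in J$.

Now let $Q$ be the least common denominator of $\hat y$. Let $p$ be a prime factor of $Q$, and let $p^e$ be the largest power of $p$ dividing $Q$. By minimality of $Q$, some column of $Q\hat y$ is nonzero modulo $p$. By~\eqref{eq:punctured}, for at least $s/2$ indices $j\in J$ the integer vector $Q\hat v_j$ has an entry not divisible by $p$. For each of these indices, $p^e$ divides $Q_j$. Summing over $p$ gives
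\[
\frac s2\log Q\le\sum_{j\in J}\log Q_j\le10s\cdot20\cdot400^{k-1}B,
\]
so $\log Q\le400^kB$.
\end{proof}

\section{Hardness of approximate squaring}\label{sec:main}

We can now state and prove the precise form of~\eqref{eq:headline}.

\begin{theorem}\label{thm:main}
Let $\gamma>0$.
\begin{enumerate}
\item[(a)] Under \eqref{as:sis}, if $\mu>2$ then $\tau_\infty\ge\tau_\gamma>2$.
\item[(b)] Under \eqref{as:rsis}, $\tau_\gamma\ge\min\{2+\gamma,\mu\}$. In particular, $\tau_\infty=\tau_\gamma=\mu$ for all $\gamma\ge1/4$.
\end{enumerate}
\end{theorem}

\noindent We will show that the existence of a $(\rho,\theta)$-hash implies
\begin{equation}\label{eq:goal}
\tau_\gamma\ge\min\{2+\gamma,\ 2+\theta,\ \rho\mu\}.
\end{equation}
Part (a) follows from Lemma~\ref{lem:hash}(a) with $2/\mu<\rho<1$. For part (b), let $\rho\to1$ and $\theta\to1/4$ in Lemma~\ref{lem:hash}(b). This gives $\tau_\gamma\ge\min\{2+\gamma,9/4,\mu\}$, and~\eqref{eq:trivial} finishes the argument. This last step is our only use of $\omega\le9/4$.

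To prove~\eqref{eq:goal}, it suffices to show that $\mu\le\tau/\rho$ whenever $\tau_\gamma<\tau<2+\min\{\gamma,\theta\}$. Fix such a $\tau$ and put $\eps=2^{-n^\gamma}$. Choose $\eta>0$, and then an integer $s$, so that
\[
\tau-2+4\eta<\min\{\gamma,\theta\},\qquad \rho\le1-\eta<\frac{\log s}{\log(20s)},\qquad\frac{2\log400}{\log(20s)}\le\eta .
\]
Take $C$, $\ell=10s$ and $\kappa$ from Section~\ref{sec:den}. All of these are constants, and from now on $n$ is sufficiently large. Let $k$ be the largest integer with $(20s)^k\le n$. Then
\begin{equation}\label{eq:params}
s^k\ge n^{1-\eta}\ge r,\qquad 400^{2k}\le n^\eta,\qquad k\ell^k\le k2^{-k}n=o(n).
\end{equation}

\paragraph{The instance.} Let $U,V\in\{0,1\}^{r\times r}$. Our aim is to compute $P=UV^T$. Let $G$ consist of the first $r$ columns of $C^{\otimes k}$. Sample a hash $H$, and join its circuit with the circuit for $G$ from Fact~\ref{fact:yates}, on the same $r$ inputs. The result has $N=o(n)$ nodes and weight $\Lambda\le n^c$ for a constant $c$. Let $K\in\ZZ^{N\times r}$ list the linear forms at all nodes, so that its rows include those of $I_r$, $G$ and $H$. Set
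\[
A=\begin{bmatrix}KU&0\\KV&0\\0&0\end{bmatrix}\in\ZZ^{n\times n}.
\]
Each node $g$ has a row $(g,1)$ in the first block and a row $(g,2)$ in the second. The block of $M=AA^T$ between them is $KPK^T$. We reveal
\begin{enumerate}
\item the diagonal;
\item for every gate $g=\alpha g'+\beta g''$ and $b\in\{1,2\}$, all entries among $(g,b)$, $(g',b)$ and $(g'',b)$;
\item the $h^2$ entries of the submatrix $HPH^T$ of $KPK^T$.
\end{enumerate}
The instance is $c$-bounded and has $m\le n+6N+h^2\le2n$.

For a symmetric $n\times n$ matrix $X$, let $X^{12}$ be its $N\times N$ block with rows $(g,1)$ and columns $(g,2)$. Let $Y$ be the $r\times r$ submatrix of $X^{12}$ on the input nodes. The first two kinds of revealed entries force every solution to respect the circuit. We use the standard fact that a singular Gram matrix imposes a linear relation on its vectors.

\begin{lemma}\label{lem:gram}
Every $\eps$-solution satisfies $\mx{Y}\le3r$ and $\mx{X^{12}-KYK^T}\le\xi$, where $\xi=5\Lambda^3\sqrt{r\eps}$.
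\end{lemma}

\begin{proof}
Write $X+\eps I$ as a Gram matrix, with vector $x_{g,b}$ for row $(g,b)$. Its revealed entries are within $2\eps$ of those of $M$. The diagonal gives $\|x_{g,b}\|_2^2\le r\Lambda^2+2\eps\le3r\Lambda^2$ for every node, and $\|x_{i,b}\|_2^2\le3r$ for every input $i$. In particular $\mx{Y}\le3r$.

For a gate $g=\alpha g'+\beta g''$, let $v=e_{(g,b)}-\alpha e_{(g',b)}-\beta e_{(g'',b)}$. Then $A^Tv=0$ and $\|v\|_1\le\Lambda$, and all entries on the support of $v$ are revealed. Therefore
\[
\|x_{g,b}-\alpha x_{g',b}-\beta x_{g'',b}\|_2^2=v^T(X+\eps I-M)v\le2\eps\Lambda^2 .
\]
Put $\bar x_{g,b}=\sum_{i=1}^rK_{gi}\,x_{i,b}$, which has norm at most $\Lambda\sqrt{3r}$. Induction over the gates gives
\[
\|x_{g,b}-\bar x_{g,b}\|_2\le\wt(g)\,\Lambda\sqrt{2\eps}\le\Lambda^2\sqrt{2\eps}.
\]
The $(g,f)$ entries of $X^{12}$ and $KYK^T$ are $\langle x_{g,1},x_{f,2}\rangle$ and $\langle\bar x_{g,1},\bar x_{f,2}\rangle$. They differ by at most $2\cdot\Lambda^2\sqrt{2\eps}\cdot\Lambda\sqrt{3r}\le\xi$.
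\end{proof}

The next lemma is the central step, and it uses no hardness assumption. Its last paragraph is the usual argument for hashing a matrix along both axes, as in levelled lattice commitments~\cite{blns}.

\begin{lemma}\label{lem:dichotomy}
Let $X$ be an $\eps$-solution printed with at most $n^{\tau+\eta}$ bits. Then either $\mx{Y-P}<1/2$, or a collision for $H$ can be computed from $X$, $P$ and $H$ in polynomial time.
\end{lemma}

\begin{proof}
Let $x$ be the submatrix of $X^{12}$ on the output gates of $G$, read as a vector. It has $\ell^{2k}\ge n^{2-2\eta}$ entries, so $\hgt(x)\le B:=n^{\tau-2+3\eta}$. Let $y$ be $Y$, padded with zeros to size $s^k\times s^k$ and read as a vector. Then $C^{\otimes2k}y$ lists the entries of $GYG^T$, and Lemma~\ref{lem:gram} gives $\mx{C^{\otimes2k}y-x}\le\xi$.

Put $L=\lceil n^{\tau-2+4\eta}\rceil$ and $\xi'=\kappa^{2k}\xi$. By~\eqref{eq:params}, $400^{2k}B\le L$. We also have $L=o(n^\gamma)$ and $\eps\le\xi\le\xi'\le n^{O(1)}2^{-n^\gamma/2}$. Thus, for every constant $a$ and all large $n$,
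\begin{equation}\label{eq:tiny}
\xi'<n^{-a}2^{-aL}.
\end{equation}
Lemma~\ref{lem:round} therefore applies with $2k$ in place of $k$. After discarding the padding, it gives $\hat Y\in\QQ^{r\times r}$ with $\mx{\hat Y-Y}\le\xi'$ and least common denominator $Q\le2^L$. Since $\xi'<2^{-2L-1}$, the entry $\hat Y_{ij}$ is the unique fraction nearest to $Y_{ij}$ with denominator at most $2^L$. Continued fractions find it in polynomial time, and hence find $Q$.

The third kind of revealed entries and Lemma~\ref{lem:gram} give $\mx{H(Y-P)H^T}\le\xi+\eps$. By~\eqref{eq:tiny},
\[
\mx{H(\hat Y-P)H^T}\le\xi+\eps+\Lambda^2\xi'<1/Q .
\]
So the integer matrix $Z=Q(\hat Y-P)$ satisfies $HZH^T=0$. Moreover $\mx{Z}\le2^L(3r+1+r)\le5r2^L$.

If $Z=0$, then $\mx{Y-P}\le\xi'<1/2$. If $Z\ne0$ and $ZH^T=0$, a nonzero row of $Z$ lies in the kernel of $H$. If $ZH^T\ne0$, a nonzero column of $ZH^T$ lies in the kernel of $H$. In the last two cases the vector has entries at most $5r\Lambda2^L\le2^{n^\theta}$ in absolute value, so it is a collision.
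\end{proof}

\subsection{Running time analysis}

Since $\tau>\tau_\gamma$, some $O(n^\tau)$-time algorithm finds $\eps$-solutions of $c$-bounded instances with $m\le2n$. Given $U$ and $V$, we build the instance above, run this algorithm, and round each entry of $Y$ to the nearest element of $\{0,\dots,r\}$.

The circuit takes $O(n^2)$ time to construct. Applying it to the columns of $U$ and $V$ takes $O(Nr)$ time, and computing the revealed entries takes $O(mr)$ time. Rounding by binary search takes time nearly linear in the length of the output. The total is $\tilde O(n^\tau)$.

Call a run \emph{bad} if the algorithm returns an $\eps$-solution but the rounded matrix is not $P$. For each $n$, fix a pair $U,V$ that maximizes the probability of a bad run. An adversary with this pair as advice can take a hash circuit, build the instance, and run the algorithm. The output has $O(n^\tau\log n)\le n^{\tau+\eta}$ bits, so by Lemma~\ref{lem:dichotomy} the adversary finds a collision on every bad run. Hence, for large $n$, bad runs have probability less than $1/10$ for \emph{every} pair $U,V$.

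One run therefore returns $P$ with probability at least $2/3-1/10>1/2$. An entrywise majority over a constant number of independent runs raises this to $2/3$. Every large $r$ equals $\lfloor n^\rho\rfloor$ for some $n=O(r^{1/\rho})$, so $\mu\le\tau/\rho$. This proves~\eqref{eq:goal} and Theorem~\ref{thm:main}.\qed

\medskip
The matrix $A$ has $n-o(n)$ zero rows. Revealing further entries in those rows takes $O(n^2)$ time and can only shrink the set of solutions. The same bounds therefore hold for $m=\lceil n^a\rceil$ with any $1<a<2$. Under \eqref{as:rsis}, the exact form of Question~2 at this density can be solved in time $(nm)^{1+o(1)}$ if and only if $a\ge\mu-1$. This is precisely the range in which computing all of $AA^T$ is fast enough.

\section{Limits of algebraic reductions}\label{sec:barrier}

The reduction above uses the length of the output in bits. We now show that no reduction from matrix multiplication works by real arithmetic and oracle calls alone.

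An \emph{algebraic reduction} is a finite computation tree over $\RR$. It may load constants, add, subtract, multiply, divide by nonzero values, and branch on signs, each at unit cost. It may also make two kinds of oracle call. A call has its own $n$ and its own pattern $E$ with $m$ entries, and it costs $nm$.
\begin{enumerate}
\item A call to Question~1 branches on whether $m$ computed values, placed on $E$, have a positive semidefinite completion.
\item A call to Question~2 takes a computed matrix $A\in\RR^{n\times n}$ and an arbitrarily small constant $\eps>0$. It returns a real $\eps$-solution.
\end{enumerate}
The reduction must be correct whichever $\eps$-solutions are returned.

\begin{theorem}\label{thm:barrier}
Every algebraic reduction that multiplies real $r\times r$ matrices costs at least $r^\omega/6$ on some input.
\end{theorem}

The proof extends Strassen's elimination of divisions~\cite{strassen} to a suitable oracle. That oracle comes from the following theorem of Grone, Johnson, S\'a and Wolkowicz~\cite{gjsw}.

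\begin{fact}\label{fact:maxdet}
If values on a pattern $E$ have a positive definite completion, then exactly one such completion has an inverse that vanishes outside $E$. It is the completion of maximum determinant.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Answer each call to Question~2 with the completion $X$ that Fact~\ref{fact:maxdet} assigns to the entries of $AA^T+\eps I$ on $E$. This is an $\eps$-solution. With $\Omega=X^{-1}$ supported on $E$, it satisfies
\begin{equation}\label{eq:implicit}
\Omega X=I,\qquad X|_E=(AA^T+\eps I)|_E .
\end{equation}
For $X\succ0$ and symmetric $\Delta$ supported on $E$,
\begin{equation}\label{eq:inj}
(X\Delta X)|_E=0\quad\Longrightarrow\quad\|X^{1/2}\Delta X^{1/2}\|_F^2=\tr(\Delta X\Delta X)=0\quad\Longrightarrow\quad\Delta=0 .
\end{equation}
Thus the map $\Omega\mapsto\Omega^{-1}|_E$, between spaces of dimension $m$, has an invertible differential. By the inverse function theorem and uniqueness, $X$ and $\Omega$ are analytic functions of $A$. They are also semialgebraic.

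The paths of the tree divide the inputs into finitely many semialgebraic sets, so one of these sets contains an open set. On it, every value computed along the path is an analytic function of the input. Expand each value at a point of the open set as $f=f_0+f_1+f_2+\cdots$, with $f_i$ homogeneous of degree $i$. We follow the path and maintain a list of products of two linear forms whose span contains $f_2$ for every value $f$ computed so far.

Inputs, constants, additions, subtractions and both kinds of branching require no new products. A multiplication requires one, since $(fg)_2=f_0g_2+f_2g_0+f_1g_1$. A division $p=f/g$ also requires one, since $g_0p_2=f_2-p_0g_2-p_1g_1$.

At a call to Question~2, add the $nm$ products $(A_1)_{ik}(A_1)_{jk}$ with $\{i,j\}\in E$ and $1\le k\le n$. Also add the at most $2nm$ products $(\Omega_1)_{ij}(X_1)_{jk}$ with $\{i,j\}\in E$. The quadratic parts of~\eqref{eq:implicit} are
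\[
\Omega_0X_2+\Omega_2X_0=-\Omega_1X_1,\qquad X_2|_E=(A_0A_2^T+A_2A_0^T+A_1A_1^T)|_E .
\]
Every entry on the right now lies in the span of the list. The left sides define a real linear map of $(\Omega_2,X_2)$, where $\Omega_2$ is symmetric and supported on $E$. This map is injective: an element of its kernel has $X_2=-X_0\Omega_2X_0$ and $X_2|_E=0$, so it is zero by~\eqref{eq:inj}. Applying a left inverse shows that every entry of $X_2$ lies in the span.

If the path costs $T$, the final list has at most $3T$ products. The quadratic parts of the outputs are the bilinear forms of matrix multiplication. The bilinear part of each listed product has rank at most two, so the $r\times r$ matrix multiplication tensor has rank at most $6T$. That rank is at least $r^\omega$~\cite[Chapter~15]{bcs}, which gives $T\ge r^\omega/6$.
\end{proof}

\end{document}
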